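\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[text={6in,8.6in},centering]{geometry}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{ass}[thm]{Assumption}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\dd}{\,\mathrm d}
\newcommand{\du}{\frac{\mathrm du}{u}}
\newcommand{\eps}{\varepsilon}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\FF}{\mathbb F}
\newcommand{\ind}{\mathbf 1}
\newcommand{\lin}{\ell_{\rm in}}
\newcommand{\tPi}{\widetilde\Pi}
\newcommand{\cO}{\mathcal O}

\title{Bayesian estimation of a decreasing density\\ with a learned Pareto threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose a decreasing density $f_0$ is estimated by a Dirichlet mixture of uniform densities whose base measure is Pareto with index $a$ and threshold $\tau$. On the strength of simulations, \citet{JMP} recommend putting a prior on $\tau$. We determine which threshold the posterior then learns, and what this does to the estimate of $f_0(0)$. Both are governed by the number $K$ of clusters in the \emph{whole} sample. If $f_0'(0)$ is finite and negative and $K\ge(\log n)^3$, a posterior draw $f$ satisfies
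$f_0(0)-f(0)\sim\{a f_0(0)|f_0'(0)|K/n\}^{1/3}$,
with no assumption on $f_0$ away from zero. For smooth densities with polynomial or lighter tails we find the asymptotics of $K$, which gives the exact rate $n^{-2/9}(\log n)^{-1/9}$ and its constant. The coverage of equal-tailed credible intervals tends to zero. Changing only the far tail of $f_0$ can make the rate at zero arbitrarily slow. In contrast, a deterministic threshold attains $n^{-1/3}\log n$ whatever the tail.
\end{abstract}

\noindent\textbf{MSC:} Primary 62G07; secondary 62G20, 62F15.

\noindent\textbf{Keywords:} Bayesian nonparametrics, mixture of Dirichlet processes, contraction rate, number of clusters.

\section{Introduction}

\subsection{Setting}
Let $X_1,\dots,X_n$ be drawn independently from a bounded decreasing density $f_0$ on $[0,\infty)$. Such data arise when episodes in progress, for example attempts to become pregnant, are intercepted at a random moment and their current duration is recorded \citep{Keiding}. The distribution function $H_0$ of the length of a complete episode, and its mean, are then
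\begin{equation}\label{eq:H}
H_0(x)=1-\frac{f_0(x)}{f_0(0)},\qquad \int_0^\infty x\dd H_0(x)=\frac1{f_0(0)}.
\end{equation}
An error in the density at the single point zero therefore spreads to all of $H_0$.

\subsection{Literature overview}
The maximum likelihood estimator of \citet{Grenander} is inconsistent at zero. When $f_0'(0)$ is finite and negative, the rate $n^{-1/3}$ can be recovered by penalisation \citep{WS}, by evaluating the estimator slightly to the right of zero \citep{KL}, or by a histogram \citep[Chapter 2]{GJ}.

For Dirichlet mixtures of uniforms with a fixed base measure, \citet{Salomond} proved contraction at rate $n^{-1/3}$ in $L_1$ and $n^{-2/9}$ at interior points, both up to logarithms. \citet{JMP} obtained the exponent $2/9$ at zero, within a sieve of densities that do not fall steeply near the origin. These pointwise results are upper bounds based on tests, a method that is not expected to be sharp for pointwise loss \citep{HRS}. Global rates under data-dependent priors are given by \citet{Donnet} and by \citet{Martin}, who also exploits Pareto conjugacy. \citet{CG} derive the coverage at interior points of a projected random histogram posterior.

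Hyperpriors are known to do harm in some other models. \citet{AGR} show that a globally adaptive sieve prior is suboptimal for pointwise loss in white noise. \citet{Linero} obtains inconsistency from a prior on the concentration parameter of a Dirichlet process placed directly on continuous data. We know of no pointwise theory for the prior described next.

\subsection{Approach}
Let $G_\tau$ be the Pareto distribution with density $g_\tau(\theta)=a\tau^a\theta^{-a-1}\ind\{\theta\ge\tau\}$, and let $\psi_x(\theta)=\theta^{-1}\ind\{x\le\theta\}$. We study the prior
\begin{equation}\label{eq:prior}
\tau\sim\pi,\qquad G\mid\tau\sim DP(G_\tau,\alpha),\qquad f(x)=\int\psi_x(\theta)\dd G(\theta).
\end{equation}
In this model $X_i$ is uniform on $[0,\Theta_i]$, where the $\Theta_i$ are drawn from $G$. Ties among the $\Theta_i$ divide the sample into $K$ clusters.

The prior comes from choice (D) in Section 5.1 of \citet{JMP}, where $\pi$ is a Gamma density. They describe (D) as a base measure obtained by mixing over $\tau$. Their sampler, however, draws one threshold for all clusters, from the density proportional to
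\begin{equation}\label{eq:gibbs}
\pi(\tau)\,\tau^{aK}\,\ind\{\tau\le\min_i\Theta_i\}.
\end{equation}
The procedure that they run and recommend is thus the posterior under \eqref{eq:prior}. This is a mixture of Dirichlet processes \citep{Antoniak}, to which results for a fixed base measure do not apply. They observe that $\tau$ appears to be learned from the data. Our question is what value is learned.

Since $f$ is constant on $[0,\tau]$, the threshold acts as the bin width of a histogram at zero. One might hope that the posterior selects the right width, of order $n^{-1/3}$. Formula \eqref{eq:gibbs} suggests otherwise. Every cluster, however far from zero, rewards a larger $\tau$, whereas only the observations in $[0,\tau]$ resist it.

\subsection{Contributions}
We state the results here for finite negative $f_0'(0)$. The theorems cover any power behaviour at zero.
\begin{itemize}
\item If $K\ge(\log n)^3$, the posterior satisfies
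\begin{equation}\label{eq:law1}
\tau\sim\Big(\frac{8a f_0(0)K}{f_0'(0)^2\,n}\Big)^{1/3},\qquad
f_0(0)-f(0)\sim\Big(\frac{a f_0(0)|f_0'(0)|K}{n}\Big)^{1/3}.
\end{equation}
This is the cube root rate with the sample size divided by $K$.
\item For smooth $f_0$ with polynomial or lighter tails,
\begin{equation}\label{eq:rate1}
f_0(0)-f(0)\sim\frac{\{a f_0(0)|f_0'(0)|J\}^{1/3}}{(4+8a/3)^{1/9}}\;n^{-2/9}(\log n)^{-1/9},
\qquad J=\int\frac{|f_0'|^{2/3}}{f_0^{1/3}}.
\end{equation}
So for this prior the exponent $2/9$ is the true one. The constant does not depend on $\alpha$ or $\pi$, but it does depend on all of $f_0$.
\item A change in the far tail of $f_0$ can make the error at zero tend to zero as slowly as we please.
\item The loss is caused by learning $\tau$. With the deterministic choice $\tau=n^{-1/3}\log n$ the error is of order $n^{-1/3}\log n$, without a sieve or a tail condition.
\end{itemize}
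The proof of \eqref{eq:law1} uses no tests. We reveal the random density from right to left until it first exceeds a level close to $f_0(0)$. The revealed part influences $\tau$ essentially only through its number of jumps, and the rest can be analysed on its own.

\subsection{Outline}
Section \ref{sec:balance} relates $\tau$ and $f(0)$ to $K$ and treats deterministic thresholds. Section \ref{sec:rate} gives the exact rate, and Section \ref{sec:tail} concerns heavy tails. Section \ref{sec:disc} is a short discussion. Four lemmas are proved in the appendices.

\subsection{Frequently used notation}
We write $\PP_0$ and $\EE_0$ for probability and expectation under $f_0$, $F_0$ and $\FF_n$ for the true and empirical distributions, and $\Pi(\cdot\mid X^n)$ for the posterior. Events $A_n$ hold \emph{with high posterior probability} (w.h.p.) if $\EE_0\Pi(A_n\mid X^n)\to1$. For a posterior quantity, $Y_n\to y$ means that $|Y_n-y|\le\eps$ w.h.p.\ for each $\eps>0$, and $\sim$ means that the ratio tends to one. Decreasing functions are taken left-continuous. The positive constants $c,C$, and those implied by $\lesssim$ and $\asymp$, do not depend on $n$ and may change from line to line. A dyadic number is an integer power of $2$.

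\section{The posterior at zero and the number of clusters}\label{sec:balance}

The condition on the prior admits every Gamma density.

\begin{ass}\label{ass:prior}
The numbers $\alpha,a>0$ are fixed, and $\pi$ is a probability density on $(0,\infty)$ with $\pi(t)\ge t^C$ for some $C$ and all small $t$.
\end{ass}

The condition on $f_0$ is purely local.

\begin{ass}\label{ass:zero}
The density $f_0$ is decreasing, $M=f_0(0)$ is finite, and $M-f_0(x)\sim bx^s$ as $x\downarrow0$, for some $b,s>0$.
\end{ass}

Put $q=2s+1$, $m(t)=F_0(t)/t$ and $\Lambda(t)=\int_0^tf_0\log\{f_0/m(t)\}$. Then $\Lambda(t)$ is the least Kullback--Leibler divergence from $f_0$ to a density that is constant on $[0,t]$, so $\Lambda$ is nondecreasing. Taylor expansion gives, as $t\downarrow0$,
\begin{equation}\label{eq:taylor}
M-m(t)\sim\frac{bt^s}{s+1},\qquad \Lambda(t)\sim c_0t^q,\qquad c_0=\frac{s^2b^2}{2q(s+1)^2M}.
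\end{equation}

\begin{thm}\label{thm:balance}
Let Assumptions \ref{ass:prior} and \ref{ass:zero} hold, and put $\tau_K=\{aK/(qc_0n)\}^{1/q}$. Then $\tau\to0$. Moreover, for every $\eps>0$, w.h.p.\ either $K<(\log n)^3$ or
\[
\Big|\frac{\tau}{\tau_K}-1\Big|\le\eps\qquad\text{and}\qquad
\Big|\frac{f_0(0)-f(0)}{\tau_K^s}-\frac b{s+1}\Big|\le\eps .
\]
\end{thm}

For $s=1$ this is \eqref{eq:law1}. The same proof handles a threshold that is not learned.

\begin{prop}\label{prop:fixed}
Let Assumption \ref{ass:zero} hold and let $G\sim DP(G_{\tau_n},\alpha)$, where $\tau_n\to0$ is deterministic and $n\tau_n^q\ge(\log n)^3$. Then $\{f_0(0)-f(0)\}/\tau_n^s\to b/(s+1)$.
\end{prop}

\subsection{Reduction to finitely many atoms}

Let $\rho(\mathrm dw)=w^{-1}e^{-w}\ind\{w>n^{-3}\}\dd w$. Its total mass satisfies $|\rho|\le1+3\log n$. Under an auxiliary prior $\tPi$, draw $\tau$ from $\pi$, and then draw atoms $(\theta_k,w_k)$, $k\le N$, from a Poisson process with intensity $\alpha G_\tau\otimes\rho$. Define
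\[
\lambda(x)=\sum_{k=1}^Nw_k\psi_x(\theta_k),\qquad
\ell(\lambda)=\sum_{i=1}^n\log\frac{\lambda(X_i)}{f_0(X_i)}-n\int(\lambda-f_0),
\]
and let $Q$ be the probability measure proportional to $e^{\ell}\dd\tPi$. The next two lemmas are proved in Appendix \ref{app:red}.

\begin{lem}\label{lem:couple}
For any prior on $\tau$, the measures $\Pi(\cdot\mid X^n)$ and $Q$ can be coupled so that the following hold with probability tending to one, uniformly in the data. The thresholds agree, $K\le N\le K+(\log n)^2$, and $\int\lambda\le2$. If $\tau\ge1/n$ and $\lambda(0)\le2M$, then also $|f(0)-\lambda(0)|\le n^{-1/2}\log n$.
\end{lem}

\begin{lem}\label{lem:few}
If $f_0$ is bounded, then $\EE_0\Pi(\tau>T,\,K>\eps n\mid X^n)\to0$ for all $T,\eps>0$.
\end{lem}

As in the analysis of the Grenander estimator by \citet{Groeneboom}, we work with inverse functions. Let $x_\lambda(u)$ and $x_0(u)$ be the lengths of the intervals $\{\lambda>u\}$ and $\{f_0>u\}$. Put
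\[
S_u(x)=\FF_n(x)-\FF_n(x_0(u))-u\{x-x_0(u)\},\qquad D_u(x)=\int_{x_0(u)}^x\{u-f_0(y)\}\dd y .
\]
The function $D_u$ is convex, nonnegative and zero at $x_0(u)$. If $I$ is the interval between $x_0(u)$ and $x$, then $|S_u(x)+D_u(x)|=|(\FF_n-F_0)(I)|$. From $\log(y/z)=\int_0^\infty(\ind\{y>u\}-\ind\{z>u\})\dd u/u$ we get
\begin{equation}\label{eq:layer}
\ell(\lambda)=n\int_0^\infty S_u(x_\lambda(u))\du .
\end{equation}
Applying the same identity, with $F_0$ in place of $\FF_n$, to the density that equals $m(t)$ on $[0,t]$ and $f_0$ elsewhere gives
\begin{equation}\label{eq:Lambda}
\Lambda(t)=\int_{f_0(t)}^{m(t)}D_u(t)\du+\int_{m(t)}^MD_u(0)\du .
\end{equation}

Let $\Omega_n$ be the event that no observation lies in $[0,n^{-2}]$, that none lies in $(T-n^{-2},T]$ for any dyadic $T\in[1/n,1]$, and that
\begin{equation}\label{eq:Omega}
|(\FF_n-F_0)(I)|\le\kappa F_0(I)+\frac{C\log n}{n\kappa}\quad\text{for all intervals $I$ and all }\kappa\in(0,1].
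\end{equation}
For large $C$ we have $\PP_0(\Omega_n)\to1$. Indeed, \eqref{eq:Omega} follows from Bernstein's inequality for the intervals between the quantiles $F_0^{-1}(i/n)$, together with monotonicity. On $\Omega_n$,
\begin{equation}\label{eq:high}
n\int_M^\infty\sup_xS_u(x)\du\lesssim(\log n)^2 .
\end{equation}
To see this, note that $S_u(x)=\FF_n(x)-ux$ for $u>M$. This is nonpositive if $u\ge n^2$. For smaller $u$ it is $O(\log n/(n\kappa))$, by \eqref{eq:Omega} with $\kappa=n^{-1}\vee\{(u/M-1)\wedge1\}$, and integration gives \eqref{eq:high}.

\subsection{Cutting the density at a level}

Choose a dyadic $T_1\le1$ so small that, for $t\le T_1$, we have $f_0(t)\ge M/2$ and each of
\[
M-f_0(t),\qquad f_0(t)-f_0(2t),\qquad M-m(t),\qquad m(t)-f_0(t)
\]
is of exact order $t^s$. Let $T_0$ be the smallest dyadic number with $nT_0^q\ge(\log n)^{5/2}$. For dyadic $T\in[T_0,T_1]$ put
\[
u_T=f_0(T),\qquad B=nT^q,\qquad e_T=B/\sqrt{\log n},
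\]
so that $e_T\ge(\log n)^2$. Constants in this subsection do not depend on $T$.

Reveal the atoms from right to left, and stop on reaching $T$ or as soon as $\lambda$ exceeds $u_T$. The stopping point is $\zeta=T\vee x_\lambda(u_T)$. Let $\cO$ consist of $\zeta$ and the atoms located in $(\zeta,\infty)$, and put $v=\lambda(\zeta+)\le u_T$. If $\zeta>T$, there is an atom at $\zeta$ whose weight is not recorded in $\cO$. Let $N_T$ be the number of atom locations recorded in $\cO$, including that one.

By the strong Markov property of the Poisson process, the prior given $(\tau,\cO)$ has the following form. The atoms to the left of $\zeta$ form a Poisson process with the original intensity. If $\zeta>T$, the weight at $\zeta$ is independent of them and has law $\rho$ restricted to $(\zeta(u_T-v),\infty)$ and normalised. In particular, writing $\widetilde\EE$ for prior expectation,
\begin{equation}\label{eq:innercount}
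\widetilde\EE(e^{N-N_T}\mid\tau,\cO)\le e^{(e-1)\alpha|\rho|}\le n^C .
\end{equation}
Relative to a measure that does not depend on $\tau$, the density of $\cO$ given $\tau$ is
\[
L(\tau)=\tau^{aN_T}e^{-\alpha|\rho|G_\tau(\zeta,\infty)}\,\ind\{\text{all $N_T$ locations are at least }\tau\}.
\]
Hence $L(\tau)\le\tau^{aN_T}$ for all $\tau$, and $L(\tau)\ge n^{-C}\tau^{aN_T}$ for $\tau\le T$.

For $u<u_T$ the value $x_\lambda(u)\vee T$ is determined by $\cO$. By \eqref{eq:layer}, $\ell$ is therefore the sum of a function of $\cO$ and
\begin{equation}\label{eq:lin}
\lin=n\int_0^{u_T}\{S_u(x_\lambda(u)\wedge T)-S_u(T)\}\du+n\int_{u_T}^\infty S_u(x_\lambda(u))\du .
\end{equation}
Consequently
\begin{equation}\label{eq:cond}
Q(\mathrm d\tau,\mathrm d\lambda\mid\cO)\propto\pi(\tau)L(\tau)\,e^{\lin}\,\tPi(\mathrm d\lambda\mid\tau,\cO)\dd\tau .
\end{equation}
The following bounds hold for every value of $\cO$. This is why no global assumption is needed.

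\begin{lem}\label{lem:local}
There is a $c_1>0$ such that, with $\Delta_t=c_1nt\min\{|\lambda(0)-m(t)|,t^s\}^2$, the following hold on $\Omega_n$ for large $n$ and all dyadic $T\in[T_0,T_1]$.
\begin{enumerate}
\item[(i)] $\lin\le-n\Lambda(t)-\Delta_t+Ce_T$, where $t=\tau\wedge T$.
\item[(ii)] If $\int\lambda\le2$, then $\lin\le n-n\FF_n(T)\log(u_T\tau/2)+Ce_T$.
\item[(iii)] If $T/16\le\tau\le T/2$, then $\widetilde\EE(e^{\lin}\mid\tau,\cO)\ge\exp\{-n\Lambda(\tau)-Ce_T\}$.
\end{enumerate}
\end{lem}

\begin{proof}
(i) Let $u<u_T$ and $x\le T$. Then $S_u(x)-S_u(T)=u(T-x)-\FF_n(x,T]$, which is at most $u$. Since $u(T-x)\le(u/u_T)F_0(x,T]$, it is also at most $C\log n/(n\kappa)$, by \eqref{eq:Omega} with $\kappa=n^{-1}\vee(1-u/u_T)$. Integrating the smaller of these two bounds shows that the first term of \eqref{eq:lin} is at most $C(\log n)^2$. Levels above $M$ are covered by \eqref{eq:high}.

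Now let $u_T\le u\le M$, so that $x_0(u)\le T$. Take $\kappa=\{\log n/(nT)\}^{1/2}\le T^s(\log n)^{-3/4}$. By \eqref{eq:Omega},
\begin{equation}\label{eq:mid}
|S_u(x)+D_u(x)|\le C\kappa T\qquad(x\le T).
\end{equation}
For $x>T$,
\[
S_u(x)-S_u(T)\le\int_T^x\{(1+\kappa)f_0(y)-u_T\}\dd y+C\kappa T\le C\kappa T,
\]
because the integrand is at most $\kappa M$ and is negative for $y\ge2T$. So $S_u(x)\le-D_u(x\wedge T)+C\kappa T$ for all $x$. As $n\kappa T(M-u_T)\lesssim e_T$, the second term of \eqref{eq:lin} is at most
\begin{equation}\label{eq:second}
-n\int_{u_T}^MD_u(x_\lambda(u)\wedge T)\du+Ce_T .
\end{equation}
Let $z$ be the point of $[f_0(t),M]$ closest to $\lambda(0)$. For $f_0(t)<u<z$ we have $x_\lambda(u)\wedge T\ge t\ge x_0(u)$, and for $z<u<M$ we have $x_\lambda(u)=0$. The integral in \eqref{eq:second} is thus at least
\[
h(z)=\int_{f_0(t)}^zD_u(t)\du+\int_z^MD_u(0)\du .
\]
Here $h'(z)=t\{z-m(t)\}/z$, and $h(m(t))=\Lambda(t)$ by \eqref{eq:Lambda}. Hence $h(z)\ge\Lambda(t)+t\{z-m(t)\}^2/(2M)$. Finally, $|z-m(t)|\gtrsim\min\{|\lambda(0)-m(t)|,t^s\}$ by the choice of $T_1$.

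(ii) Here $\lambda(0)\le2/\tau$. The expression in braces in \eqref{eq:lin} is always at most $uT$, and it equals $uT-\FF_n(T)$ when $u>2/\tau$. Now use $u_TT\le1$ and \eqref{eq:second}.

(iii) Put $x^*(u)=x_0(u)\vee\tau$ for $u_T\le u<m(\tau)$, and $x^*(u)=0$ for $u\ge m(\tau)$. By \eqref{eq:Lambda}, $\int_{u_T}^MD_u(x^*(u))\dd u/u=\Lambda(\tau)$. Let $j=\lceil\log n\rceil$, $d=\{m(\tau)-u_T\}/j$, and $y_i=x^*(u_T+(i-1)d)\in[\tau,T]$. With $\lambda_\cO$ the contribution of the atoms in $(\zeta,\infty)$, define
\[
\lambda^\circ=\lambda_\cO+(u_T-v)\ind_{[0,\zeta]}+d\sum_{i=1}^j\ind_{[0,y_i]},\qquad x^\circ=x_{\lambda^\circ}.
\]
For $u\ge u_T$ we have $x^\circ(u)\le T$, and $\int_{u_T}^\infty|x^\circ-x^*|\le dT$ because $x^*$ is monotone. For $u\in[u_T,M]$ the Lipschitz constant of $D_u$ on $[0,T]$ is at most $M-u_T$, which is both $O(T^s)$ and at most $u$. Therefore
\begin{equation}\label{eq:approx}
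n\int_{u_T}^MD_u(x^\circ(u))\du\le n\Lambda(\tau)+CB/j .
\end{equation}

By a \emph{box} for a jump of size $d'$ at $y$ we mean a set
\begin{equation}\label{eq:box}
\{(\theta,w):\theta\in I,\ n^{-2}<w-\theta d'<2n^{-2}\},
\end{equation}
where $I$ is a closed interval of length $n^{-2}$ containing $y$. For each $i\le j$ take a box for the jump $d$ at $y_i$, with $I\subset[\tau,T]$. If $\zeta=T$, take one more box, for the jump $u_T-v$ at $T$, with $I=[T-n^{-2},T]$. Let $A$ be the event that the atoms to the left of $\zeta$ can be matched one-to-one with these boxes. If $\zeta>T$, require in addition that the weight at $\zeta$ exceeds $\zeta(u_T-v)$ by an amount in $(n^{-2},2n^{-2})$.

The last requirement has conditional probability at least $cn^{-2}/\log n$, whatever the value of $\zeta(u_T-v)$. Each box has intensity at least $cn^{-4}$. Hence
\[
\tPi(A\mid\tau,\cO)\ge e^{-\alpha|\rho|}\frac{(cn^{-4})^{j+1}}{(j+1)!}\ge e^{-C(\log n)^2}.
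\]
On $A$ we have $\int|x_\lambda-x^\circ|=\int|\lambda-\lambda^\circ|\lesssim jn^{-2}$. For $u<u_T$ we also have $x_\lambda(u)\ge T-n^{-2}$, so the first term of \eqref{eq:lin} is nonnegative on $\Omega_n$. For $u\ge u_T$, combine \eqref{eq:mid}, the Lipschitz bound, and the fact that $x\mapsto S_u(x)+ux$ is nondecreasing. This gives
\[
S_u(x_\lambda(u))\ge-\{D_u(x^\circ(u))+C\kappa T\}\ind\{u\le M\}-u|x_\lambda(u)-x^\circ(u)| .
\]
Together with \eqref{eq:approx}, we obtain $\lin\ge-n\Lambda(\tau)-Ce_T$ on $A$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:balance}]
We work on $\Omega_n$ and pass between $Q$ and the posterior by Lemma \ref{lem:couple}.

\emph{Step 1: $\tau\to0$.} Fix a dyadic $T\le T_1$ so small that $\Lambda(T)>\Lambda(T/2)$ and $\pi>0$ on $(0,T]$. Then $e_T=o(n)$. Suppose that $\tau>T$ and $\int\lambda\le2$. A convex combination of parts (i) and (ii) of Lemma \ref{lem:local}, with small weight on (ii), gives
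\[
\lin\le-n\Lambda(T/2)-cn\{1+\log(\tau/T)\}
\]
for some $c=c(T)>0$. By part (iii), the normalising constant in \eqref{eq:cond} is at least $(T/4)^{aN_T}\exp\{-n\Lambda(T/2)-o(n)\}$. Therefore
\[
Q\Big(\tau>T,\ N\le\eps n,\ \int\lambda\le2\Big)
\le\sup_{t>T}\exp\big[a\eps n\log(4t/T)-cn\{1+\log(t/T)\}+o(n)\big],
\]
which tends to zero if $\eps$ is small. In view of Lemma \ref{lem:few}, $\tau\le T$ w.h.p.

\emph{Step 2: a bound at every scale.} Fix a small $\eta>0$. Take a dyadic $T_\eta\le T_1$ such that $|\Lambda(t)-c_0t^q|\le\eta t^q$ and $\pi(t)\ge t^C$ for $t\le T_\eta$. For dyadic $T\in[T_0,T_\eta]$ define
\[
\varphi(t)=aN_T\log t-c_0nt^q,\qquad \Phi=\max_{T/16\le t\le3T/8}\varphi(t),
\]
\[
V_T=\{\Phi-\varphi(\tau)\}+(N-N_T)+\Delta_\tau .
\]
Integrate part (iii) of Lemma \ref{lem:local} over an interval of length $T/n$ starting at the maximiser. This shows that the normalising constant in \eqref{eq:cond} is at least $\exp(\Phi-\eta B-Ce_T)$. By part (i) and \eqref{eq:innercount}, the integral of $e^{V_T}\ind\{\tau\le T\}$ against the right side of \eqref{eq:cond} is at most $\exp(\Phi+\eta B+Ce_T)$. Markov's inequality gives, for large $n$,
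\[
Q(\tau\le T,\ V_T>4\eta B)\le e^{-\eta B}\le e^{-\eta(\log n)^{5/2}}.
\]
There are $O(\log n)$ scales. We may therefore assume that $V_T\le4\eta B$ for every dyadic $T\in[T_0,T_\eta]$ with $T\ge\tau$, and by Step 1 that $\tau\le T_\eta/4$.

\emph{Step 3: conclusion.} Suppose first that $\tau\le T_0/4$, and take $T=T_0$. Since $\Phi\ge\varphi(3T/8)$,
\[
aN_T\log(3/2)+(N-N_T)\le(c_0+4\eta)B\lesssim(\log n)^{5/2}.
\]
In this case $K\le N<(\log n)^3$.

Otherwise choose $T$ with $T/8<\tau\le T/4$. The three terms of $V_T$ are then nonnegative, so each is $O(\eta n\tau^q)$, with a constant that does not depend on $\eta$. For $|h|\le1/3$ we have $\tau e^h\in[T/16,3T/8]$, and hence
\[
aN_Th-c_0n\tau^q(e^{qh}-1)=\varphi(\tau e^h)-\varphi(\tau)\le C\eta n\tau^q .
\]
Taking $h=\pm\sqrt\eta$ and using the bound on $N-N_T$ gives $aN=qc_0n\tau^q\{1+O(\sqrt\eta)\}$. The bound on $\Delta_\tau$ gives $\lambda(0)=m(\tau)+O(\sqrt\eta\,\tau^s)$. If $K\ge(\log n)^3$, then $N/K\to1$. Also $|f(0)-\lambda(0)|=o(\tau^s)$, because $\tau^s\ge n^{-s/q}$ and $s/q<1/2$. Since $\eta$ is arbitrary, \eqref{eq:taylor} completes the proof.
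\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:fixed}]
Take $T$ with $T/8<\tau_n\le T/4$. By parts (i) and (iii) of Lemma \ref{lem:local}, the $Q$-expectation of $e^{\Delta_{\tau_n}}$ is at most $e^{Ce_T}$ on $\Omega_n$. So $\Delta_{\tau_n}\le2Ce_T=o(n\tau_n^q)$ with $Q$-probability tending to one. This means that $\lambda(0)=m(\tau_n)+o(\tau_n^s)$. Now apply Lemma \ref{lem:couple} and \eqref{eq:taylor}.
\end{proof}

\begin{rem}
The sampler of \citet{JMP} reports $\hat f(0)=n^{-1}\sum_i\Theta_i^{-1}$ in place of $f(0)$. Given $\tau$ and the $\Theta_i$, the variable $f(0)$ has mean $\{n\hat f(0)+O(1/\tau)\}/(n+\alpha)$, and its variance is at most this mean divided by $n\tau$. Since $(n\tau)^{-1/2}=o(\tau^s)$ when $n\tau^q\to\infty$, our results also hold for $\hat f(0)$.
\end{rem}

\section{The exact contraction rate}\label{sec:rate}

To turn Theorem \ref{thm:balance} into a rate we must count the clusters. This requires a global condition. Let $x_{\max}=\sup\{x:f_0(x)>0\}\le\infty$.

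\begin{ass}\label{ass:global}
On $(0,x_{\max})$ the density $f_0$ is continuously differentiable with $f_0'<0$. Moreover $\int f_0^{1-4\beta}<\infty$ for some $\beta\in(0,1/4)$.
\end{ass}

The integral condition holds if $f_0(x)\lesssim x^{-1-\delta}$ for some $\delta>0$. The constant $J$ in \eqref{eq:rate1} is finite by H\"older's inequality, since its integrand equals $(|f_0'|f_0^{\beta-1})^{2/3}(f_0^{1-2\beta})^{1/3}$. Put
\[
k_n=\Big(\frac n{\log n}\Big)^{1/3},\qquad y_*=\frac{J}{(4+8a/q)^{1/3}} .
\]

\begin{thm}\label{thm:rate}
Under Assumptions \ref{ass:prior}, \ref{ass:zero} and \ref{ass:global}, $K/k_n\to y_*$. Consequently
\[
\tau\sim\Big(\frac{ay_*}{qc_0}\Big)^{1/q}(n^2\log n)^{-1/(3q)},\qquad
f_0(0)-f(0)\sim\frac b{s+1}\Big(\frac{ay_*}{qc_0}\Big)^{s/q}(n^2\log n)^{-s/(3q)} .
\]
\end{thm}

The number $y_*$ is the unique minimiser of
\[
W(y)=\gamma y+\frac{J^3}{24y^2},\qquad \gamma=\frac13+\frac{2a}{3q}.
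\]
In units of $k_n\log n=n/k_n^2$, the first term is the prior cost of $yk_n$ jumps. The second is the log likelihood lost by the best step function with that many jumps, and has the form familiar from quantisation theory \citep{GL}. The next two lemmas, proved in Appendix \ref{app:global}, make this precise under the assumptions of the theorem. We write $J_{p,r}$ for the integral defining $J$ restricted to $[p,r]$.

\begin{lem}\label{lem:upper}
Let $0<p<r<x_{\max}$ and $0<\eta<1$. There is a $C$ such that, with $\PP_0$-probability tending to one, the following holds for all $j\ge0$. Every integrable decreasing step function $\lambda$ with $j$ jumps in $[p,r]$ satisfies
\[
\ell(\lambda)\le-(1-\eta)\frac{nJ_{p,r}^3}{24(j+C)^2}+\eta k_n\log n .
\]
\end{lem}

\begin{lem}\label{lem:lower}
For every $\eta>0$, with $\PP_0$-probability tending to one,
\[
\int e^\ell\dd\tPi\ge\exp[-\{W(y_*)+\eta\}k_n\log n].
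\]
\end{lem}

\begin{proof}[Proof of Theorem \ref{thm:rate}]
We work on the events of the two lemmas. They show directly that $Q(N\le ck_n)\to0$ for small $c$. Under $\tPi$ the variable $N$ is Poisson with mean $O(\log n)$, so $\tPi(N\ge Ck_n)\le\exp\{-(C/3-o(1))k_n\log n\}$. Hence also $Q(N\ge Ck_n)\to0$ for large $C$. Thus $K\asymp k_n$ w.h.p., and Theorem \ref{thm:balance} gives
\[
\tau\le t_n:=n^{-2/(3q)}\qquad\text{w.h.p.}
\]

Let $N_1$ count the atoms located in $[p,r]$, and put $N_2=N-N_1$. Given any $\tau\le t_n$, these are independent Poisson variables under $\tPi$, with means $O(t_n^a\log n)$ and $O(\log n)$. A Poisson variable with mean $\nu$ equals $j$ with probability at most $\nu^j/j!\le(\nu/k_n)^je^{k_n}$. Therefore, uniformly in $y_1+y_2\le C$,
\begin{multline*}
-\frac{\log Q(\tau\le t_n,\ N_1=y_1k_n,\ N_2=y_2k_n)}{k_n\log n}\\
\ge\gamma y_1+\frac{y_2}3+\frac{(1-\eta)J_{p,r}^3}{24\{y_1+o(1)\}^2}-W(y_*)-2\eta-o(1).
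\end{multline*}
Fix $\eps>0$. If $\eta$ is small and $J_{p,r}$ is close to $J$, the right side is bounded below by a positive constant whenever $|y_1-y_*|+y_2>\eps$. Summing over the $O(k_n^2)$ values of $(N_1,N_2)$ gives $N/k_n\to y_*$. Lemma \ref{lem:couple} and Theorem \ref{thm:balance} now give all three assertions.
\end{proof}

\begin{cor}
Under the assumptions of Theorem \ref{thm:rate}, every fixed posterior quantile of $f(0)$, in particular the median, satisfies the expansion in that theorem in $\PP_0$-probability. Equal-tailed credible intervals of any fixed level for $f_0(0)$, or for the mean $1/f_0(0)$ in \eqref{eq:H}, have coverage tending to zero.
\end{cor}

\begin{proof}
Let $\delta_n$ be the stated equivalent of $f_0(0)-f(0)$, and let $0<\eps<1$. The posterior probability that $f(0)\in[M-(1+\eps)\delta_n,M-(1-\eps)\delta_n]$ tends to one. So with probability tending to one this interval contains any given quantile, and it excludes $M$.
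\end{proof}

\begin{rem}
Consider the two examples of \citet{JMP}, with $a=1$. For the standard exponential density, $M=b=s=1$ and $J=3$, so
\[
1-f(0)\sim3^{1/3}(3/20)^{1/9}\,n^{-2/9}(\log n)^{-1/9}.
\]
For the half-normal density $s=2$, and the exact rate is $n^{-4/15}(\log n)^{-2/15}$. The slope close to $-1/2$ that they measure for (D) in this case (their Table 1) therefore cannot persist for large $n$.
\end{rem}

\section{The influence of the tail}\label{sec:tail}

In Theorem \ref{thm:rate} the tail of $f_0$ affects the constant, through $J$. Without the tail condition it also affects the rate.

\begin{thm}\label{thm:tail}
Let Assumption \ref{ass:prior} hold. Let $f_*$ satisfy Assumption \ref{ass:zero}, let $R>0$ satisfy $\int_0^Rf_*<1$, and let $\delta_n\downarrow0$. Then there is a decreasing density $f_0$, equal to $f_*$ on $[0,R]$, such that $f_0(0)-f(0)\ge\delta_n$ w.h.p.
\end{thm}

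We use the standard formula for the posterior of the partition \citep{Antoniak}. Given $\tau$, the probability of a partition is proportional to the product, over its clusters $\mathcal C$, of
\begin{equation}\label{eq:cluster}
\alpha\Gamma(|\mathcal C|)\int\prod_{i\in\mathcal C}\psi_{X_i}(\theta)\dd G_\tau(\theta)
=\frac{\alpha a\tau^a\,\Gamma(|\mathcal C|)}{a+|\mathcal C|}\Big(\tau\vee\max_{i\in\mathcal C}X_i\Big)^{-a-|\mathcal C|}.
\end{equation}

\begin{proof}
Choose $\eps_n\downarrow0$ with $\eps_n\ge n^{-1/2}$ and $\eps_n^{s/q}/\delta_n\to\infty$. Let $h$ be a decreasing density with $\int_{n^4}^\infty h\ge\eps_n$ for large $n$. For instance, take the density of $UZ$, where $U$ is uniform on $(0,1)$ and $Z>0$ is independent of $U$ with $P(Z>2n^4)\ge2\eps_n$ for large $n$. Let $f_0$ equal $f_*$ on $[0,R]$, a constant on $(R,R']$, and $h(\log\log x)/(x\log x)$ for $x>R'$. The constant that gives total mass one is of exact order $1/R'$, so $f_0$ is decreasing when $R'$ is large.

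Call $X_i$ \emph{remote} if $\log\log X_i>n^4$. With probability tending to one there are at least $n\eps_n/2$ remote observations. Since $h(y)\le1/y$, the probability that two of their double logarithms are within distance $n$ is at most $n^2\cdot2n\cdot n^{-4}$. We may thus assume that any two remote observations $X_i<X_j$ satisfy $\log X_j\ge e^n\log X_i$, and also that $\min_iX_i>n^{-2}$.

By Theorem \ref{thm:balance}, $\tau\le1$ w.h.p. By \eqref{eq:gibbs} and Assumption \ref{ass:prior}, for large fixed $A$,
\[
\Pi(\tau<n^{-A}\mid X^n)\le(2n^{2-A})^a\Big/\int_{n^{-2}/2}^{n^{-2}}\pi(t)\dd t\to0 .
\]
Fix $\tau\in[n^{-A},1]$ and two remote observations $X_i<X_j$. If they share a cluster, move $i$ to a cluster of its own. This map on partitions is injective. By \eqref{eq:cluster} it multiplies the posterior probability by at least $c\tau^aX_j/(nX_i^{a+1})$, which exceeds $n^3$ for large $n$. A union bound over pairs shows that w.h.p.\ all remote observations lie in different clusters. So $K\ge n\eps_n/2$, and Theorem \ref{thm:balance} gives $f_0(0)-f(0)\ge c\eps_n^{s/q}\ge\delta_n$ w.h.p.
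\end{proof}

Proposition \ref{prop:fixed} applies to all these densities, with the same rate and constant as for $f_*$.

\section{Discussion}\label{sec:disc}

The threshold in \eqref{eq:prior} has two roles. It is the width of the first step of $f$, and through the normalising factor $\tau^a$ it also sets the prior price of every other step. The posterior widens the first step in order to make the others cheaper. This also explains why the exponent $2/9$ of the testing bounds reappears. In both cases $n$ times the cube of the error is equated with a global quantity of order roughly $n^{1/3}$. For tests this is a feature of the proof, whereas here it is a property of the posterior. If $f_0(0)$ or $H_0$ is the target and the sample is large, our results favour fixing $\tau$ as in Proposition \ref{prop:fixed}.

The results are asymptotic and do not contradict good performance in small samples. They do not cover priors on $a$ or $\alpha$. Nor do they cover the single Dirichlet process with base measure $\int G_\tau\pi(\tau)\dd\tau$, in which each cluster has its own threshold and the factor $\tau^{aK}$ does not arise.

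\appendix

\section{Proofs of Lemmas \ref{lem:couple} and \ref{lem:few}}\label{app:red}

\begin{proof}[Proof of Lemma \ref{lem:couple}]
We use the gamma process calculus of \citet{LoWeng} and \citet{JLP}. Given $\tau$, let $\mu=\sum w\delta_\theta$, where the points $(\theta,w)$ form a Poisson process with intensity $\alpha G_\tau(\mathrm d\theta)w^{-1}e^{-w}\dd w$. Then $G=\mu/|\mu|$ is $DP(G_\tau,\alpha)$, and the total mass $|\mu|\sim\mathrm{Gamma}(\alpha,1)$ is independent of $(\tau,G)$. Reweight this law by
\[
e^{-n|\mu|}\prod_{i=1}^n\int\psi_{X_i}\dd\mu=|\mu|^ne^{-n|\mu|}\prod_{i=1}^nf(X_i).
\]
Then $(\tau,G)$ has the posterior law and $|\mu|\sim\mathrm{Gamma}(n+\alpha,n+1)$. Assigning each $i$ to an atom with probability proportional to $w\psi_{X_i}(\theta)$ produces the posterior partition.

Condition on $\tau$, the partition and the occupied locations. By Mecke's formula, the occupied weights are independent $\mathrm{Gamma}(n_k,n+1)$ variables, where the $n_k\ge1$ are the cluster sizes. The unoccupied atoms form an independent Poisson process with intensity $\alpha G_\tau(\mathrm d\theta)w^{-1}e^{-(n+1)w}\dd w$.

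Call an atom small if $w\le n^{-3}$, and define $\lambda$ and $N$ from the other atoms. Let $E$ be the event that no small atom is occupied. It has probability at least $1-n(n+1)n^{-3}$. The prior law of the total small mass does not depend on $\tau$. Summing over the assignments allowed by $E$ therefore shows that, given $E$, the pair $(\tau,\lambda)$ has law exactly $Q$. So its unconditional law is within total variation distance $2/n$ of $Q$.

On $E$, the difference $N-K$ counts the unoccupied atoms that are not small, and their expected number is at most $\alpha|\rho|$. The small unoccupied atoms have expected total mass at most $\alpha n^{-3}$. If $\tau\ge1/n$, they contribute at most $n$ times their mass to $\int\psi_0\dd\mu$. Together with $|\mu|=1+O_P(n^{-1/2})$, Markov's inequality gives all the assertions.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:few}]
Choose $R>T$ with $1-F_0(R)<\eps/4$. With probability tending to one, at most $\eps n/2$ clusters contain an observation larger than $R$. Condition on these clusters and on $\tau>T$. The remaining $n'$ observations are at most $R$ and are partitioned with the weights \eqref{eq:cluster}. We may assume that $n'\ge1$.

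The partition with one cluster has weight at least $cn^{-1}\Gamma(n')(R\vee\tau)^{-n'}$. The sum of $\prod\Gamma(|\mathcal C|)$ over the partitions with $j$ clusters is an unsigned Stirling number of the first kind, which is at most $\Gamma(n')(1+\log n)^{j-1}/(j-1)!$. Also $\psi_{X_i}\le(X_i\vee\tau)^{-1}$ on the support of $G_\tau$. So the conditional probability of more than $\eps n/2$ further clusters is at most
\[
Cn\prod_{i:X_i\le R}\frac R{X_i}\ \sum_{j>\eps n/2}\frac{\{\alpha(1+\log n)\}^{j-1}}{(j-1)!}.
\]
The product is $e^{O_P(n)}$ because $f_0$ is bounded, and the sum is at most $e^{-cn\log n}$.
\end{proof}

\section{Proofs of Lemmas \ref{lem:upper} and \ref{lem:lower}}\label{app:global}

Put $\underline u=k_n^{-1/\beta}$ and $\bar x=x_0(\underline u)\le1/\underline u$. Then
\begin{equation}\label{eq:tailmass}
1-F_0(\bar x)\le\int(f_0\wedge\underline u)\le k_n^{-4}\int f_0^{1-4\beta}=o(1/n).
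\end{equation}
We may therefore work on the event $\max_iX_i\le\bar x$.

We also need a maximal inequality for the uniform empirical distribution function $U_n$:
\begin{equation}\label{eq:maximal}
\EE\sup_{0\le t\le1}\{|U_n(t)-t|-\kappa t\}\lesssim\frac1{n\kappa},\qquad0<\kappa\le1 .
\end{equation}
Bounds of this type underlie the risk analysis of \citet{Birge}. To prove \eqref{eq:maximal}, let $Z_i$ be the supremum of $n|U_n(t)-t|$ over $t\le1\wedge\{2^i/(n\kappa^2)\}$. Conditioning on the number of points in this range and applying the Dvoretzky--Kiefer--Wolfowitz inequality gives $\EE Z_i^4\lesssim4^i\kappa^{-4}$. Now $n$ times the supremum in \eqref{eq:maximal} is at most
\[
Z_0+\sum_{i\ge1}(Z_i-2^{i-1}/\kappa)_+\le Z_0+\sum_{i\ge1}Z_i^4(\kappa/2^{i-1})^3,
\]
whose expectation is $O(1/\kappa)$.

\begin{proof}[Proof of Lemma \ref{lem:upper}]
We split the integral \eqref{eq:layer}. Levels above $M$ contribute at most $C(\log n)^2$ on $\Omega_n$, by \eqref{eq:high}. For $u\le\underline u$ we have $\FF_n(x_0(u))=1$, and so $S_u(x)\le ux_0(u)$. These levels contribute at most $n\int(f_0\wedge\underline u)=o(1)$.

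For $\underline u<u\le M$ put $\kappa(u)=n^{-1/3}u^{-\beta}$. This is at most $(\log n)^{-1/3}$, and hence at most $\eta/2$ for large $n$. We have $S_u(x)\le-(1-\eta)D_u(x)+R_1(u)+R_2(u)$, where
\[
R_1(u)=\sup_I\{|(\FF_n-F_0)(I)|-\kappa(u)F_0(I)\},\qquad
R_2(u)=\int\{\kappa(u)f_0(y)-\eta|f_0(y)-u|\}_+\dd y,
\]
and $I$ runs over the intervals with an endpoint at $x_0(u)$. By \eqref{eq:maximal},
\[
\EE_0\int_{\underline u}^MR_1(u)\du\lesssim n^{-2/3}\int_0^Mu^{\beta-1}\dd u .
\]
The integrand of $R_2$ vanishes unless $|u-f_0(y)|<\kappa(u)f_0(y)/\eta\le f_0(y)/2$, and in that case $\kappa(u)\le2\kappa(f_0(y))$. By Fubini's theorem,
\[
\int_{\underline u}^MR_2(u)\du\lesssim\int\kappa(f_0)^2f_0=n^{-2/3}\int f_0^{1-2\beta}.
\]
Hence, uniformly in $\lambda$,
\[
\ell(\lambda)\le-(1-\eta)\,n\int_{f_0(r)}^{f_0(p)}D_u(x_\lambda(u))\du+O_P(n^{1/3}),
\]
and the remainder is $o_P(k_n\log n)$.

Divide $[p,r]$ into at most $j+C$ cells, using the jumps of $\lambda$ and a fixed fine grid. The value $x_\lambda(u)$ is never interior to a cell. So if $u=f_0(y)$ with $y$ in a cell $I$, then
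\[
D_u(x_\lambda(u))\ge\tfrac12\min_I|f_0'|\cdot\operatorname{dist}(y,\partial I)^2 .
\]
Substitute $u=f_0(y)$ and use $\int_I\operatorname{dist}(y,\partial I)^2\dd y=|I|^3/12$. If the grid is fine enough, the cell $I$ contributes at least $\frac{1-\eta}{24}(\int_I|f_0'|^{2/3}f_0^{-1/3})^3$ to the integral. By convexity these contributions add up to at least $(1-\eta)J_{p,r}^3/\{24(j+C)^2\}$. Replacing $\eta$ by $\eta/2$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:lower}]
Fix $\eps>0$. We restrict $\tau$ to $[t_n/2,t_n]$, where $t_n=n^{-2/(3q)}$. This has prior probability at least $n^{-C}$.

\emph{A step function close to $f_0$.} Take $0<p<r<x_{\max}$ and $j=\lceil y_*k_n\rceil$. Divide $(p,r]$ into $j$ cells that contribute equally to $J_{p,r}$. Their lengths are of exact order $1/k_n$. On each cell let $\lambda^\circ$ be the value of $f_0$ at the midpoint. By Taylor expansion,
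\begin{equation}\label{eq:bulk}
\int_p^r\frac{(\lambda^\circ-f_0)^2}{2f_0}\sim\frac{J_{p,r}^3}{24j^2}.
\end{equation}
Elsewhere use the rounded density $f_+=(\lceil k_nf_0^\beta\rceil/k_n)^{1/\beta}$. Let $\lambda^\circ$ equal $f_+(0)$ on $[0,t_n]$, $f_+$ on $(t_n,p]$, $f_+\wedge f_0(r)$ on $(r,\bar x]$, and zero beyond $\bar x$. This is a decreasing step function.

On $[0,\bar x]$ we have $f_+\le2^{1/\beta}f_0$ and $0\le f_+-f_0\le f_+^{1-\beta}/(\beta k_n)$. Also $t_n^q=o(k_n^{-2})$. Thus, if $p$ is close to $0$ and $r$ is close to $x_{\max}$, then for large $n$
\begin{equation}\label{eq:rest}
\int_{[0,\bar x]\setminus(p,r]}\frac{(\lambda^\circ-f_0)^2}{f_0}\le\frac{\eps}{k_n^2}.
\end{equation}
The number of jumps of $\lambda^\circ$ outside $(p,r)$ is at most
$k_n\{M^\beta-f_0(p)^\beta+f_0(r)^\beta-f_0(x_{\max}-)^\beta\}+O(1)$,
so we may also assume that it is at most $\eps k_n$. We call these the outer jumps.

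\emph{A neighbourhood and its prior mass.} Let $\delta=1/(k_n\log n)$. Move each of the $j-1$ jumps in $(p,r)$ to the right by at most $\delta$, and raise each of the first $j-1$ cell levels by at most $\delta$. Keep the locations and sizes of the outer jumps. Call the result $\lambda'$, and let $\nu$ be the uniform distribution on these $2(j-1)$ parameters. Then $\lambda'=\lambda^\circ$ beyond $r$, and $\int(\lambda'-\lambda^\circ)^2=o(k_n^{-2})$ uniformly in the parameters.

The jumps of $\lambda'$ in $(p,r)$ have sizes $d\asymp1/k_n$. In the coordinates $(\theta,d)$, where $w=\theta d$, their Poisson intensity is $\alpha g_\tau(\theta)e^{-\theta d}/d\gtrsim t_n^ak_n$. The map from levels to jump sizes has Jacobian one. So the product of these intensities dominates $\nu$ times
\[
(ct_n^ak_n\delta^2)^{j-1}=\exp[-\{\gamma y_*+o(1)\}k_n\log n].
\]
Replace each outer jump, located at $y$ say, by an atom in its box \eqref{eq:box} with $I=[y,y+n^{-2}]$. This increases $\lambda'$ pointwise and increases its integral by $O(k_nn^{-2})$, so $\ell$ decreases by at most $o(1)$. Since $t_n\le y\le k_n^{1/\beta}$ and the weights are bounded, each box has intensity at least $n^{-C}$, with $C$ independent of $\eps$. The boxes may overlap, which costs at most a factor $\lceil\eps k_n\rceil!$. Excluding all other atoms costs $e^{-\alpha|\rho|}$. By Jensen's inequality,
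\begin{equation}\label{eq:jensen}
\log\int e^\ell\dd\tPi\ge-\{\gamma y_*+C\eps+o(1)\}k_n\log n+\int\ell(\lambda')\dd\nu .
\end{equation}

\emph{The average log likelihood.} On the event $\max_iX_i\le\bar x$, $\ell(\lambda')$ is at least
\[
\sum_{i=1}^n\ind\{X_i\le\bar x\}\log\frac{\lambda'(X_i)}{f_0(X_i)}-n\int_0^{\bar x}(\lambda'-f_0).
\]
This variable has mean $-n\int_0^{\bar x}\{f_0\log(f_0/\lambda')-f_0+\lambda'\}$ and variance at most $n\int_0^{\bar x}f_0\log^2(\lambda'/f_0)$. On $[0,r]$ the ratio $\lambda'/f_0$ tends to one uniformly, so the two integrands are asymptotically $(\lambda'-f_0)^2/(2f_0)$ and $(\lambda'-f_0)^2/f_0$. On $(r,\bar x]$ we have $\lambda'\ge f_0$, so both are at most $(\lambda'-f_0)^2/f_0$. By \eqref{eq:bulk} and \eqref{eq:rest}, the mean is at least
\[
-\Big\{\frac{J^3}{24y_*^2}+\eps+o(1)\Big\}k_n\log n,
\]
and the variance is $O(k_n\log n)$. The same bounds hold for the $\nu$-average. Chebyshev's inequality and \eqref{eq:jensen} give the lemma, because $\eps$ is arbitrary.
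\end{proof}

\end{document}
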